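\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\runin}[1]{\smallskip\noindent{\it #1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fill}{\mathsf{F}}
\newcommand{\corr}{\operatorname{corr}}

\begin{document}

\title{The Computational Threshold for Multiple Sparse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With a standard Gaussian design, the Lasso finds the support of an $s$-sparse vector in $\R^p$ from about $2s\log p$ samples. For two tasks sharing a fraction $\alpha$ of their supports, the dirty model needs about $(2-\alpha)s\log p$ samples per task. Exhaustive search needs far fewer when the noise is small. Can any efficient method improve on these thresholds?

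We show that none can, assuming the bipartite planted clique conjecture. For any fixed number of tasks and any finite list of row patterns, we give an explicit constant $C^*$ such that $C^*s\log p$ is the threshold for polynomial-time support recovery. The constant is sharp for $s=p^\gamma$ as $\gamma\to0$, and the lower bound has order $s\log p$ for every $\gamma<2/3$. The signal-to-noise ratio may be any constant, or as large as a small power of $p$. At high signal-to-noise ratio, the worst case of $C^*$ is $2$ for one task and $2-\alpha$ for two. The main step is a reduction that turns a planted clique into a sparse vector lying almost in the kernel of a Gaussian matrix.
\end{abstract}

\section{Introduction: Motivation and Setup}

\runin{Sharp thresholds} For several estimators in high-dimensional regression, the number of samples needed for support recovery is known down to the leading constant. With standard Gaussian covariates, the Lasso needs $2s\log p$ \cite{W09}. For two tasks whose supports overlap in a fraction $\alpha$, block regularization by the $\ell_1/\ell_\infty$ norm needs $(4-3\alpha)s\log p$ \cite{NW11}. Jalali, Ravikumar and Sanghavi \cite{JRS} obtained $(2-\alpha)s\log p$ with their dirty model, a sum of a row-sparse and an entrywise sparse matrix. Other penalties and greedy methods are analyzed in \cite{OWJ11,WLX13,JS12}.

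Each of these results describes one estimator. The question behind them is how many samples \emph{any} tractable method needs, and how many are saved by sharing. Information theory does not answer it: at a large signal-to-noise ratio (SNR), exhaustive search needs only $O(s\log p/\log\mathrm{SNR})$ samples \cite{GZ22,RXZ19}. A matching lower bound has to be computational.

\runin{Evidence for hardness} For one task, Gamarnik and Zadik \cite{GZ22,GZ17} conjectured that the problem is hard below the Lasso threshold, and supported this with an overlap gap property. Bandeira et al.\ \cite{FP22} proved a lower bound for tests based on low-degree polynomials, with a constant that tends to $2$ as $\log s/\log p\to0$. These results concern restricted classes of algorithms.

Reductions cover all efficient algorithms, but the published ones treat other models or regimes. Zhang, Wainwright and Jordan \cite{ZWJ14} use a specially built ill-conditioned design. Gupte, Vafa and Vaikuntanathan \cite{GVV24} start from lattice problems; their result for isotropic designs lies in the regime where the parameter is not identifiable. Reductions from planted clique \cite{BR13,MW15,BBH18} were extended by Brennan and Bresler \cite{BB20} to mixed and robust sparse regression, and to sparse PCA with a weak negative spike. The papers \cite{BDT24,KKMR24} \emph{assume} that a strong negative spike is hard to detect, and deduce hardness of regression with correlated covariates. We know of no published reduction from a planted clique problem that reaches the Lasso threshold in the ordinary model at high SNR, even up to a constant factor.

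\runin{Our result} We give such a reduction. It attains the leading constant, and it does so for every pattern of sharing among a fixed number of tasks. The assumption involves no sharp constant: the planted clique is polynomially smaller than what known algorithms can find.

The difficulty is that a low-noise response almost determines one linear combination of the covariates. A reduction must therefore remove nearly all the variance in a sparse direction that it cannot see, whereas planting a signal naturally adds variance. We plant a \emph{shear}. A shear preserves volume, so it squeezes one direction while stretching another. We arrange for these two directions to have disjoint supports. The stretched part is then independent of the squeezed part, and a second use of the assumption removes it.

Section~\ref{sec:setup} defines the problem and Section~\ref{sec:results} states the results. Section~\ref{sec:outline} outlines the argument, and Section~\ref{sec:proofs} and the appendix contain the proofs.

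{\bf Notation:} For a parameter matrix $\Theta$, row $j$ is $\theta_j$ and column $k$ is $\theta^{(k)}$. Column $j$ of a design matrix $X$ is $X_j$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $1_S$ for the indicator vector of a set $S$, and $\one$ for an all-ones vector. The \emph{flat} vector on $S$ is $1_S/\sqrt{|S|}$. A \emph{standard} array has independent $\cN(0,1)$ entries. We put $\corr(A,B)=|\langle A,B\rangle|/(\|A\|_F\|B\|_F)$, with value $0$ if $A=0$. ``With high probability'' means with probability $1-o(1)$.

\section{Problem Set-up and Our Method}\label{sec:setup}

\runin{Multiple regression} There are $r\ge1$ tasks. We observe $X^{(k)}$ and
\[
y^{(k)}=X^{(k)}\bar\theta^{(k)}+w^{(k)},\qquad k=1,\dots,r,
\]
where $X^{(k)}\in\R^{n\times p}$ is standard, $w^{(k)}\sim\cN(0,\sigma^2I_n)$, and all designs and noise vectors are independent. We let $p\to\infty$ with
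\[
s=\lfloor p^\gamma\rfloor,\qquad \sigma^2=\nu s,\qquad 0<\nu\le\bar\nu .
\]
Here $r$, $\gamma\in(0,1)$ and $\bar\nu$ are fixed, while $\nu$ may depend on $p$. The SNR is of order $1/\nu$.

\runin{Sharing profiles} A \emph{profile} is a fixed finite list of distinct non-zero vectors $\vartheta_a\in\R^r$, $a\in\cT$, called \emph{types}, with weights $\pi_a>0$. The matrix $\bar\Theta\in\R^{p\times r}$ has $\lfloor\pi_as\rfloor$ rows equal to $\vartheta_a$ for each $a$, and its other rows are zero. The rows are in uniformly random order, independent of the designs and the noise. For $\cA\subseteq\cT$, the matrix $\bar\Theta_\cA$ keeps the rows with types in $\cA$ and sets the others to zero. Estimators are told the profile, $s$ and $\sigma$. We consider two goals.

{\bf Support recovery:} output the matrix of signs of $\bar\Theta$.

{\bf Weak recovery of $\bar\Theta_\cA$:} output any matrix $\widehat\Theta$, sparse or not, with $\corr(\widehat\Theta,\bar\Theta_\cA)$ bounded away from zero.

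The sign matrix has correlation bounded away from zero with $\bar\Theta_\cA$ for every non-empty $\cA$, so the first goal implies the second.

\runin{The hardness assumption} An algorithm is \emph{efficient} if it is randomized and runs in polynomial time, with polynomial advice depending on the dimensions. As is customary for reductions between Gaussian problems, we allow real arithmetic and Gaussian sampling; see \cite{MW15} on discretization. Two sequences of laws are \emph{indistinguishable}, written $\approx$, if the acceptance probabilities of every efficient test under them differ by $o(1)$.

\smallskip
\noindent{\bf BPC} {\em (Bipartite planted clique).} Fix an integer $C\ge1$ and $\delta\in(0,1/4)$. Let $M=N^C$, $\ell=\lfloor N^{1/2-\delta}\rfloor$ and $\ell'=\lfloor M^{1/2}N^{-\delta}\rfloor$. As $N\to\infty$, a uniform matrix in $\{\pm1\}^{N\times M}$ is indistinguishable from one in which a uniformly chosen $\ell\times\ell'$ submatrix has been overwritten with ones.
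\smallskip

This is a special case of the bipartite planted clique conjecture in \cite{BB20}, which allows any polynomially related $N,M$ with $\ell=o(\sqrt N)$ and $\ell'=o(\sqrt M)$. We take it for the class of algorithms just described. See \cite{FGRVX17,BB20} for evidence in its favor.

\subsection{Our Method}

For non-empty $\cA\subseteq\cT$ and $a\in\cA$, define
\begin{equation}\label{eq:C}
E_k(\cA)=\sum_{b\in\cA}\pi_b\vartheta_{bk}^2,\qquad
\Gamma_a(\cA)=\sum_{k=1}^r\frac{\vartheta_{ak}^2}{\nu+E_k(\cA)},\qquad
C(\cA)=\frac{2}{\max_{a\in\cA}\Gamma_a(\cA)},\qquad
C^*=\max_{\cA}C(\cA).
\end{equation}
The number $\Gamma_a(\cA)$ measures how visible a row of type $a$ is while the types in $\cA$ remain undiscovered. It stays between two positive constants for $0<\nu\le\bar\nu$, and so does $C^*$.

The upper bound comes from marginal correlations \cite{FRG09}, combined with successive decoding as in \cite{JB14}.

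\smallskip
\noindent{\bf Algorithm 1} {\em (Peeling).} Start with $\widehat\Theta=0$ and $\cA=\cT$. While $\cA\neq\emptyset$:
\begin{enumerate}
\item Choose $a\in\cA$ maximizing $\Gamma_a(\cA)$. For $b\in\cA$, let $\zeta_b\in\R^r$ have entries $\vartheta_{bk}\sqrt{n/(s(\nu+E_k(\cA)))}$.
\item Form the residuals $e^{(k)}=y^{(k)}-X^{(k)}\widehat\theta^{(k)}$. For each $j$ with $\widehat\theta_j=0$, let $z_j\in\R^r$ have entries $\langle X^{(k)}_j,e^{(k)}\rangle/\|e^{(k)}\|$.
\item Set $\widehat\theta_j=\vartheta_a$ whenever $\|z_j-\zeta_a\|\le\sqrt{3\log s}$. Remove $a$ from $\cA$.
\end{enumerate}
The main work of the paper is to show that no efficient algorithm does better.

\section{Main Results and Their Consequences}\label{sec:results}

We state the lower bound, then the upper bounds, and then what they imply about the value of sharing. The last subsection states the result on which the lower bound rests.

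\subsection{A Lower Bound for All Efficient Algorithms}

\begin{theorem}\label{thm:lower}
Assume {\bf BPC}. Fix a profile, a non-empty $\cA\subseteq\cT$, $\gamma\in(0,2/3)$ and $\epsilon\in(0,1)$. There is $c_0=c_0(\gamma,\epsilon)>0$ with the following property. If $\nu\ge p^{-c_0}$ and
\begin{equation}\label{eq:lower}
n\le(1-\epsilon)\Big(1-\sqrt{3\gamma/2}\Big)^2\,C(\cA)\,s\log p,
\end{equation}
then every efficient estimator satisfies $\corr(\widehat\Theta,\bar\Theta_\cA)\to0$ in probability.
\end{theorem}

{\bf Remark:} The designs are exactly standard Gaussian, the noise is Gaussian, and the support is uniformly random. The bound therefore also applies to any class of designs and parameters that contains this one.

\subsection{Upper Bounds and the Threshold}

\begin{theorem}\label{thm:upper}
Fix a profile.
\begin{itemize}
\item[(a)] For every $\epsilon\in(0,1)$ there is $\gamma_0>0$ such that, for $\gamma<\gamma_0$, Algorithm~1 with $n=\lceil(1+\epsilon)C^*s\log p\rceil$ returns $\bar\Theta$ with high probability.
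\item[(b)] Suppose $\nu\to0$ and $n\ge5(\sum_a\pi_a)\,s\log p/\log(1/\nu)$. Then least squares over all arrangements of the rows has $\|\widehat\Theta-\bar\Theta\|_F=o(\|\bar\Theta\|_F)$ with high probability.
\end{itemize}
\end{theorem}

At $\nu=p^{-c_0}$, exhaustive search is thus consistent with $O(s)$ samples, while efficient algorithms need $\Omega(s\log p)$ samples to achieve any correlation at all. Applying Theorem~\ref{thm:lower} to a maximizer in \eqref{eq:C} gives the threshold.

\begin{corollary}\label{cor:threshold}
Assume {\bf BPC}, and fix a profile and $\epsilon\in(0,1)$. For every sufficiently small $\gamma>0$ there is $c_0>0$ such that the following hold for $p^{-c_0}\le\nu\le\bar\nu$.

\noindent({\bf Success}) If $n\ge(1+\epsilon)C^*s\log p$, an efficient algorithm recovers the support with probability tending to one.

\noindent({\bf Failure}) If $n\le(1-\epsilon)C^*s\log p$, every efficient algorithm recovers it with probability tending to zero.
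\end{corollary}

For one task with non-zero coefficients equal to $1$, the threshold is $2(s+\sigma^2)\log p$. As $\nu\to0$, this is the Lasso threshold.

\subsection{Quantifying the Gain from Sharing}

For $r\ge2$, say that a profile has \emph{overlap} $\alpha$ if it consists of shared types, non-zero in every task and of total weight $\alpha$, and private types, non-zero in a single task and of total weight $1-\alpha$ for each task.

\begin{corollary}\label{cor:sharing}
The maximum of $\lim_{\nu\to0}C^*$ over profiles with overlap $\alpha$ is
$2\left(1-\alpha+\alpha/r\right)$.
It is attained when the shared rows equal $\one/\sqrt r$ and the private rows are standard basis vectors.
\end{corollary}

\begin{proof}
Let $r'$ be the number of tasks with $E_k(\cA)>0$. In the limit $\nu\to0$ we have $\sum_{a\in\cA}\pi_a\Gamma_a(\cA)=r'$, so $C(\cA)\le2\sum_{a\in\cA}\pi_a/r'$. If $\cA$ contains a shared type, then $r'=r$ and its weight is at most $\alpha+r(1-\alpha)$. Otherwise its weight is at most $r'(1-\alpha)$. This proves the upper bound. For the stated profile, every $\Gamma_a(\cT)$ tends to $(1-\alpha+\alpha/r)^{-1}$.
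\end{proof}

\runin{Comparisons} For $r=2$ the maximum is $2-\alpha$, and the extremal profile has equal magnitudes along its shared rows, as is assumed in \cite{JRS}. So the constant found there for one convex program is a limit for all efficient algorithms. It is a worst case over the coefficient values. For example, if all non-zero coefficients equal $1$ and $0<\alpha<1$, then \eqref{eq:C} gives the smaller limit $\max\{1,2-2\alpha\}$.

\runin{Scope} For fixed $\gamma$ our upper and lower constants differ; they meet as $\gamma\to0$. The lower bound allows an SNR up to $p^{c_0}$ and does not cover noiseless data. In particular, the minimum-signal condition stated in \cite{JRS} asks for less noise than we allow, so the matching upper bound in our regime is Theorem~\ref{thm:upper}(a). Finally, we use {\bf BPC} with $M$ much larger than $N$, and we do not derive it from the conjecture for ordinary graphs.

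\subsection{Hiding a Sparse Vector Near the Kernel}

\begin{theorem}\label{thm:null}
Assume {\bf BPC}. For every $\eta\in(0,1/4)$ there are $c>0$ and integers $K=K(m)$, $P=P(m)$ which, for large $m$, satisfy
\[
m^{1/2}\le K\le m^{1/2+\eta},\qquad K\le P\le Km^{1/2+\eta},
\]
and have the following property. Let $\kappa=m^{-c}$, and let $v$ be flat on a uniformly random $K$-subset of $[P]$. Then $m$ independent samples from $\cN(0,I_P-(1-\kappa)vv^T)$ are indistinguishable from $m$ independent samples from $\cN(0,I_P)$.
\end{theorem}

{\bf Remark:} The variance along $v$ is polynomially small, so exhaustive search detects $v$ from $O(K)$ samples. The theorem says that efficient tests need nearly $K^2$. This is tight, since thresholding the sample covariance works with $O(K^2\log P)$ samples. The negative spike obtained in \cite{BB20} has variance $1-o(1)$ along $v$.

\section{Proof Outline}\label{sec:outline}

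\subsection{Definitions and Setup}

The relation $\approx$ is transitive, is preserved by efficient maps, and holds whenever the total variation distance is $o(1)$. Our constructions stop with an arbitrary output if a required norm bound fails, which will have probability $o(1)$.

We use the following facts.
\begin{itemize}
\item[(F1)] If $x\sim\cN(0,I)$, $y=\langle x,\theta\rangle+\cN(0,\sigma^2)$ and $V=\|\theta\|^2+\sigma^2$, then $y\sim\cN(0,V)$, and given $y$ we have $x\sim\cN(y\theta/V,\;I-\theta\theta^T/V)$.
\item[(F2)] A standard $m\times D$ matrix with $m\le D$ has norm at most $3\sqrt D$ with probability at least $1-e^{-D/2}$ \cite{DS01}.
\item[(F3)] Let $H_i$ be independent positive semidefinite $N\times N$ matrices of norm at most $1$, and let $\bar\mu=\|\sum_i\E H_i\|$. Then $\|\sum_iH_i\|\le2\bar\mu$ with probability at least $1-N(e/4)^{\bar\mu}$ \cite[Theorem 1.1]{T12}.
\end{itemize}

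For a matrix $Q$ with $\|Q\|\le1$, define the randomized map
\[
\Fill_Q(x)=Qx+(I-QQ^T)^{1/2}g,
\]
where $g$ is a fresh standard vector. This device is common in reductions \cite{BBH18,BB20}. Computing the mean and covariance shows that
\begin{equation}\label{eq:fill}
x\sim\cN(b,\,I+\Delta)\quad\Longrightarrow\quad \Fill_Q(x)\sim\cN(Qb,\,I+Q\Delta Q^T).
\end{equation}
Applying it with a random $Q$ turns a planted mean into a planted linear dependence.

\begin{lemma}\label{lem:link}
Let $m\le D$, $\lambda>0$ and $\omega^2\le\lambda^2/(9D)$. There is an efficient map from $D\times P$ matrices $Y$ to pairs $(Z,X')$ with the following properties, up to total variation $e^{-D/2}$. If $Y=\lambda ab^T+G$ with $G$ standard and $a,b$ fixed, then
\[
X'=\omega\,Zab^T+G',
\]
where $Z\in\R^{m\times D}$ and $G'\in\R^{m\times P}$ are independent and standard. If $Y=G$, then $X'=G'$. The map does not depend on $a,b$.
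\end{lemma}

\begin{proof}
Draw $Z$ and put $Q=(\omega/\lambda)Z$. By (F2), $\|Q\|\le1$ except with probability $e^{-D/2}$. Apply $\Fill_Q$ to each column of $Y$, and use \eqref{eq:fill} conditionally on $Z$.
\end{proof}

\subsection{Proof Overview}

{\bf STEP 1: From a clique to tensors.} Let $u\in\{0,1\}^N$ indicate the planted rows. Since $M\gg N$, we can produce noisy observations of the tensor powers of $u$ (Lemma~\ref{lem:tensor}).

{\bf STEP 2: Good and bad slices.} We build a set of \emph{slices}, of which $u$ marks a known small fraction $\beta$ as bad. The centered indicator $z$ of the bad slices is a quadratic function of $u$ (Lemma~\ref{lem:design}). With $\xi$ the normalization of $u^{\otimes t}$, we obtain a noisy observation of the matrix $\xi(\xi\otimes z)^T$.

{\bf STEP 3: The shear.} Lemma~\ref{lem:link} lets us add a large multiple of a Gaussian vector's component along $\xi\otimes\one$ to its component along $\xi\otimes z$. For one value of the multiple, the variance on the good slices is squeezed, the variance on the bad slices is stretched, and the two groups of slices are independent. A second use of {\bf BPC} removes the stretching, which proves Theorem~\ref{thm:null}.

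{\bf STEP 4: From a negative spike to regression.} By (F1), a design conditioned on its response is a negative spike plus a mean shift on the support. We shift every candidate column, and hide the wrongly shifted ones among many others. This is possible as long as the squared length of the shift is somewhat below $2\log p$. That condition produces the constant $C(\cA)$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use Theorem~\ref{thm:null}, which is proved in Section~\ref{sec:null}. Suppose that for some $\epsilon_0>0$ and infinitely many $p$, an efficient estimator has $\corr(\widehat\Theta,\bar\Theta_\cA)\ge\epsilon_0$ with probability at least $\epsilon_0$. Surplus samples can be ignored, so we may take $n$ to be the integer part of the right side of \eqref{eq:lower}.

Put $\tau=(1-\epsilon/2)(1-\sqrt{3\gamma/2})^2$. Choose $\eta\in(0,1/4)$ so small that $\rho=\gamma(3/2+2\eta)$ satisfies
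\begin{equation}\label{eq:taurho}
\sqrt\tau+\sqrt\rho<1 .
\end{equation}
Let $m=\lceil s\log^2p\rceil$, take $c,K,P,\kappa$ from Theorem~\ref{thm:null}, and set $c_0=c\gamma/2$. Note that $K=o(s)$.

We build a test for the problem in Theorem~\ref{thm:null}. It assigns $n$ of its $m$ samples to each task and holds out the remaining $m-rn$, a number that tends to infinity. We describe its behavior in the spiked case, conditionally on the support $S$ of $v$.

\runin{Candidate features} Let $\Psi\in\R^{R\times r}$ consist of $\lfloor\pi_as/K\rfloor$ rows equal to $\vartheta_a$ for each $a\in\cA$. The candidates are the pairs $(l,i)\in[P]\times[R]$. Their number is $PR=O(sm^{1/2+\eta})\le p^\rho$. Call a candidate \emph{true} if $l\in S$, and \emph{false} otherwise. Define
\[
\Theta_0=1_S\otimes\Psi,\qquad V_k=\sigma^2+K\|\psi^{(k)}\|^2=(1+o(1))\,s\,(\nu+E_k(\cA)).
\]
The test does not know $\Theta_0$, but it knows $\Psi$ and $V_k$.

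\runin{The covariance} For task $k$, let
\[
Q_k=\Big(\frac{K}{(1-\kappa)V_k}\Big)^{1/2}\,I_P\otimes\psi^{(k)}\in\R^{PR\times P}.
\]
Since $\nu\ge p^{-c_0}$, we have $\sigma^2/V_k\ge\kappa$ for large $p$. Hence $\|Q_k\|^2=(1-\sigma^2/V_k)/(1-\kappa)\le1$. Apply $\Fill_{Q_k}$ to the $n$ samples of task $k$. By \eqref{eq:fill}, this gives an $n\times PR$ matrix with independent rows of law
\[
\cN\big(0,\;I-\theta_0^{(k)}\theta_0^{(k)T}/V_k\big).
\]

\runin{The mean} Draw $y_0^{(k)}\sim\cN(0,V_kI_n)$ independently. Add $y_0^{(k)}\Psi_{ik}/V_k$ to column $(l,i)$ of task $k$, for every $l$. By (F1), the responses $y_0^{(k)}$ and the true columns now have exactly the law of a regression with the non-zero rows of $\Theta_0$ as coefficients and noise variance $\sigma^2$.

Stack the $r$ columns of each candidate into a vector in $\R^{nr}$. Given the responses and the true columns, the false candidates are independent. One whose row of $\Psi$ has type $a$ has law $\cN(\mu_a,I)$, where
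\[
\mu_a=\big(y_0^{(k)}\vartheta_{ak}/V_k\big)_{k=1}^r .
\]
By the law of large numbers and \eqref{eq:lower}, with high probability
\[
\|\mu_a\|^2=(1+o(1))\,\frac ns\,\Gamma_a(\cA)\le2\tau\log p\qquad\text{for all }a\in\cA .
\]

\runin{Completing the instance} Let $p_0=p-\sum_{a\in\cT}\lfloor\pi_as\rfloor$. The test knows each $\mu_a$ and the number of false candidates of each type. By \eqref{eq:taurho} and Lemma~\ref{lem:pad} below, it can generate extra columns which, shuffled together with the false candidates, are within total variation $o(1)$ of $p_0$ independent standard vectors. This holds conditionally on the responses and the true columns.

Some rows of the profile are still missing: all rows with types outside $\cA$, and fewer than $K$ rows of each type in $\cA$. For each of them, draw fresh standard columns and add their contributions to the responses. Finally, permute all $p$ features uniformly, using the same permutation in every task. The joint law of the data and the resulting parameter matrix $\bar\Theta$ is within total variation $o(1)$ of the model of Section~\ref{sec:setup}.

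\runin{The decision} Run the estimator and undo the permutation. With probability at least $\epsilon_0-o(1)$, its output satisfies $\corr(\widehat\Theta,\bar\Theta_\cA)\ge\epsilon_0$. The matrices $\bar\Theta_\cA$ and $\Theta_0$ (extended by zero rows) differ in $o(s)$ rows, so in that case $\corr(\widehat\Theta,\Theta_0)\ge\epsilon_0/2$. Define $\widehat v\in\R^P$ by
\[
\widehat v_l=\frac{1}{\|\Psi\|_F}\sum_{i,k}\widehat\Theta_{(l,i),k}\,\Psi_{ik}.
\]
Then $\|\widehat v\|\le\|\widehat\Theta\|_F$ and $\langle\widehat v,v\rangle=\langle\widehat\Theta,\Theta_0\rangle/\|\Theta_0\|_F$. Therefore $\corr(\widehat v,v)\ge\corr(\widehat\Theta,\Theta_0)$.

The test accepts if $\widehat v\ne0$ and the average of $\langle x,\widehat v\rangle^2/\|\widehat v\|^2$ over the held-out samples $x$ is at most $1-\epsilon_0^2/16$. Given $v$, these samples are independent of $\widehat v$. If $\corr(\widehat v,v)\ge\epsilon_0/2$, their variance in the direction of $\widehat v$ is at most $1-\epsilon_0^2/8$. So in the spiked case the test accepts with probability at least $\epsilon_0-o(1)$. Without a spike, that variance is $1$ whatever the estimator returns, and the test accepts with probability $o(1)$. This contradicts Theorem~\ref{thm:null}. \hfill$\square$

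\begin{lemma}[Padding]\label{lem:pad}
Let $\tau,\rho>0$ satisfy \eqref{eq:taurho}, let $\cA$ be a fixed finite set, and let $p/2\le p_0\le p$. For $a\in\cA$, suppose $\|\mu_a\|^2\le2\tau\log p$ and $n_a\le p^\rho$. From these parameters alone, one can efficiently generate $p_0-\sum_an_a$ vectors with the following property. If they are shuffled uniformly with $n_a$ independent samples from $\cN(\mu_a,I)$ for each $a$, the result is within total variation $o(1)$ of $p_0$ independent standard vectors. The $o(1)$ is uniform in the parameters.
\end{lemma}

\begin{proof}
Choose $\rho'>\rho$ with $\sqrt\tau+\sqrt{\rho'}<1$. Let $\phi$ be the standard density. Let $f_a$ be the density of $\cN(\mu_a,I)$ conditioned on
\[
\langle x-\mu_a,\mu_a\rangle\le\|\mu_a\|\sqrt{2\rho'\log p}.
\]
The excluded event has probability at most $p^{-\rho'}$. Replacing the given samples by samples from the $f_a$ therefore costs $O(p^{\rho-\rho'})$ in total variation. Moreover,
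\[
f_a/\phi\le2\exp\Big(\tfrac12\|\mu_a\|^2+\|\mu_a\|\sqrt{2\rho'\log p}\Big)\le2p^{\tau+2\sqrt{\tau\rho'}}.
\]
Put $q=p^{\rho'-1}$. For large $p$,
\[
q\sum_af_a\le2|\cA|\,p^{(\sqrt\tau+\sqrt{\rho'})^2-1}\phi\le\phi/2 .
\]
Hence $\phi=q\sum_af_a+(1-q|\cA|)f_0$ for a density $f_0$, and all these densities can be sampled by rejection.

Draw the multinomial component counts of $p_0$ samples from this mixture. The count of each $a\in\cA$ is binomial with mean at least $p^{\rho'}/2$, so it exceeds $n_a$ with high probability. Generate the prescribed number of samples from each component, less $n_a$ for component $a$. Together with the given samples and after shuffling, they are independent samples from $\phi$, up to the errors already counted.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

(a) The order in which types are removed does not depend on the data, and the number of stages is fixed. So it suffices to show that each stage succeeds with high probability when it is run on the ideal residuals $e^{(k)}=X^{(k)}\bar\theta^{(k)}_\cA+w^{(k)}$.

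Condition on these residuals. With high probability, $\|e^{(k)}\|^2=(1+o(1))ns(\nu+E_k(\cA))$ for all $k$. By (F1), $z_j$ is Gaussian with covariance at most $I_r$. Its mean is $0$ if row $j$ is zero, and $\zeta_b+o(\sqrt{\log p})$ if row $j$ has type $b\in\cA$. It deviates from its mean by more than $\sqrt r+x$ with probability at most $e^{-x^2/2}$. Thus, with high probability, every row of type $b\in\cA$ has $\|z_j-\zeta_b\|\le\sqrt{3\log s}$, and every zero row has $\|z_j\|\le(1+\epsilon/4)\sqrt{2\log p}$.

On the other hand, the chosen type $a$ satisfies
\[
\|\zeta_a\|=\sqrt{n\Gamma_a(\cA)/s}\ge\sqrt{2(1+\epsilon)\log p}\ge(1+\epsilon/3)\sqrt{2\log p}.
\]
Also $\|\zeta_a-\zeta_b\|\ge c'\sqrt{\log p}$ for $b\ne a$, where $c'>0$ depends only on the profile and $\bar\nu$. Since $\log s\le\gamma\log p$, for small $\gamma$ the stage selects exactly the rows of type $a$.

(b) Let $\Delta=\widehat\Theta-\bar\Theta$. Optimality gives $\sum_k\|X^{(k)}\Delta^{(k)}\|^2\le4\sum_k\|w^{(k)}\|^2$, and with high probability the right side is at most $8rn\nu s$. Fix an arrangement with $\|\Delta\|_F^2>rs\sqrt\nu$. Some task has $\|\Delta^{(k)}\|^2>s\sqrt\nu$. Using $\mathbb{P}(\chi_n^2\le xn)\le(ex)^{n/2}$, the probability that $\|X^{(k)}\Delta^{(k)}\|^2\le8rn\nu s$ is at most $(8er\sqrt\nu)^{n/2}$. There are at most $p^{s\sum_a\pi_a}$ arrangements, so a union bound gives $\|\Delta\|_F^2\le rs\sqrt\nu=o(s)$ with high probability. \hfill$\square$

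\subsection{Proof of Theorem~\ref{thm:null}}\label{sec:null}

Fix an integer $t\ge3$ with $(t/2+2)/(t-1)<1/2+\eta$, and put $\delta=1/(100(t+3))$. Let $N$ be the least power of two with $N^{t-1}\ge m$, and let $d$ be the least power of two with $d\ge N^{1/20}$. Define
\begin{gather*}
\ell=\lfloor N^{1/2-\delta}\rfloor,\qquad \mu=N^{-2\delta},\qquad D=N^t,\qquad F=Nd,\qquad \beta=\frac{d\ell}{N},\qquad \kappa_0=\frac{\beta}{1-\beta},\\
P=DF,\qquad K=\ell^t(1-\beta)F,\qquad K'=\ell^t\beta F .
\end{gather*}
Note that $\beta F=d^2\ell$ is an integer. For large $N$ we have $N^{t/2}\le K\le N^{t/2+2}$ and $1\le P/K\le N^{t/2+2}$. Since $N\le2m^{1/(t-1)}$, these give the stated bounds on $K$ and $P$. Also $\kappa_0\le N^{-2/5}\le m^{-c}$ with $c=2/(5t)$. The choice of $\delta$ ensures that
\begin{equation}\label{eq:slack}
\Lambda:=\beta\,\frac{\mu^2\ell^{2t+1}}{N^t}=d\mu^2\Big(\frac{\ell^2}{N}\Big)^{t+1}\ge(1-o(1))\,N^{1/20-1/50}\longrightarrow\infty .
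\end{equation}

Let $v,v'$ be flat on uniformly random disjoint subsets of $[P]$ of sizes $K,K'$. Consider three laws of $m$ centered Gaussian samples, independent given $v,v'$, with covariances
\[
\cL_0:\ I,\qquad
\cL_-:\ I-(1-\kappa_0)vv^T,\qquad
\cL_\pm:\ I-(1-\kappa_0)vv^T+(\kappa_0^{-1}-1)v'v'^T .
\]
The two propositions below give $\cL_-\approx\cL_0$. Applying $\Fill_Q$ with $Q=\sqrt{(1-\kappa)/(1-\kappa_0)}\,I$ then replaces $\kappa_0$ by $\kappa=m^{-c}$ and proves the theorem. (A test that succeeds for infinitely many $m$ gives one for infinitely many $N$, by supplying one such $m$ for each of these $N$ as advice.)

Both propositions start from Lemma~\ref{lem:tensor} in the appendix. It says that the tensors
\begin{equation}\label{eq:tensors}
T_j=\mu\,u^{\otimes j}+G_j,\qquad 2\le j\le2t+2,
\end{equation}
are jointly indistinguishable from the independent standard tensors $G_j$. Here $u=1_U$, and $U$ is a uniform $\ell$-subset of $[N]$. We call these the planted and null cases. Write $\xi=u^{\otimes t}/\ell^{t/2}\in\R^D$, the flat vector on $U^t$.

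\begin{proposition}\label{prop:shear}
$\cL_\pm\approx\cL_0$.
\end{proposition}

\begin{proof}
Draw the matrix $Q$ of Lemma~\ref{lem:design} below, and condition on $U$, $Q$ and the conclusions of that lemma. They give a set $B\subset[F]$ of exactly $\beta F$ bad slices. Let $e_B$ and $e_{B^c}$ be flat on $B$ and on its complement. The vectors
\[
f_1=\sqrt{1-\beta}\,e_{B^c}+\sqrt\beta\,e_B,\qquad f_2=-\sqrt\beta\,e_{B^c}+\sqrt{1-\beta}\,e_B
\]
are orthonormal. The first is the known vector $\one/\sqrt F$. The second is $(1_B-\beta\one)/\sqrt{F\beta(1-\beta)}$.

\runin{A rectangular spike} View $T_{2t+1}$ and $T_{2t+2}$ as matrices with $N^{2t}$ rows, and place them side by side. Apply $\Fill_{Q/(3d)}$ to every row. In the planted case, the result has mean $\frac{\mu}{3d}u^{\otimes2t}(1_B-\beta\one)^T$ and standard noise. Reshape it into the $D\times DF$ matrix
\[
Y=\lambda\,\xi(\xi\otimes f_2)^T+G,\qquad
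\lambda^2=\frac{\mu^2\ell^{2t}F\beta(1-\beta)}{9d^2}\ge\frac{\mu^2\ell^{2t+1}}{18}.
\]
The number $\lambda$ is known. Set
\[
\omega=\frac{1-2\beta}{\sqrt{\beta(1-\beta)}} .
\]
By \eqref{eq:slack}, for large $N$ we have $\omega^2\le1/\beta\le\Lambda/(162\beta)\le\lambda^2/(9D)$. Lemma~\ref{lem:link} therefore gives $Z$ and $X'=\omega Z\xi(\xi\otimes f_2)^T+G'$.

\runin{The shear} Let $J=I_D\otimes f_1$, a known isometry from $\R^D$ to $\R^P$. Form
\[
X=ZJ^T+X'(I-JJ^T).
\]
The matrix $\widetilde G=ZJ^T+G'(I-JJ^T)$ is standard, and in the null case $X=\widetilde G$. In the planted case, $\xi\otimes f_2$ is orthogonal to the range of $J$, and $Z\xi=\widetilde G(\xi\otimes f_1)$. So the rows of $X$ are independent copies of
\[
x=g+\omega\,\langle g,\xi\otimes f_1\rangle\;\xi\otimes f_2,\qquad g\sim\cN(0,I_P).
\]

\runin{Its covariance} Put $g_i=\langle g,\xi\otimes f_i\rangle$. The coordinates of $x$ along $\xi\otimes f_1$ and $\xi\otimes f_2$ are $g_1$ and $g_2+\omega g_1$. Orthogonally to this plane, $x$ equals $g$. The plane has a second orthonormal basis,
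\[
v=\xi\otimes e_{B^c},\qquad v'=\xi\otimes e_B,
\]
whose members are flat on disjoint sets of sizes $K$ and $K'$. Substituting the value of $\omega$ gives
\begin{align*}
\langle x,v\rangle&=\sqrt{1-\beta}\,g_1-\sqrt\beta\,(g_2+\omega g_1)=\kappa_0^{1/2}\big(\sqrt\beta\,g_1-\sqrt{1-\beta}\,g_2\big),\\
\langle x,v'\rangle&=\sqrt\beta\,g_1+\sqrt{1-\beta}\,(g_2+\omega g_1)=\kappa_0^{-1/2}\big(\sqrt{1-\beta}\,g_1+\sqrt\beta\,g_2\big).
\end{align*}
The two expressions in large parentheses are independent $\cN(0,1)$ variables. Hence $x$ has covariance $I-(1-\kappa_0)vv^T+(\kappa_0^{-1}-1)v'v'^T$.

Finally, permute the columns of $X$ uniformly. Up to total variation $o(1)$, this efficient map sends the planted case to $\cL_\pm$ and the null case to $\cL_0$.
\end{proof}

\begin{proposition}\label{prop:remove}
$\cL_\pm\approx\cL_-$.
\end{proposition}

\begin{proof}
View $T_{2t-1}$ as an $N^{t-1}\times D$ matrix. In the planted case it equals $\lambda a\xi^T+G$, where $a$ is a unit vector and $\lambda^2=\mu^2\ell^{2t-1}$. We have $m\le N^{t-1}$, and by \eqref{eq:slack},
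\[
\frac{\lambda^2}{9N^{t-1}}=\frac{N}{\ell^2}\cdot\frac{\Lambda}{9\beta}\ge\kappa_0^{-1}
\]
for large $N$. Apply Lemma~\ref{lem:link} with $\omega^2=\kappa_0^{-1}-1$, and discard $Z$. The rows of $X'$ are independent, with covariance $I+(\kappa_0^{-1}-1)\xi\xi^T$ in the planted case and $I$ in the null case.

Apply $\Fill_Q$ to each row, where $Q=I_D\otimes f$ and $f$ is flat on $[\beta F]$. The rows now lie in $\R^{\beta P}$. By \eqref{eq:fill}, the spike keeps its strength and becomes flat on $K'$ coordinates. Append $(1-\beta)P$ further coordinates to each row, drawn independently from $\cN(0,I-(1-\kappa_0)v_0v_0^T)$ with $v_0$ flat on the first $K$ of them. Permute all $P$ columns uniformly. Up to total variation $o(1)$, this sends the planted case to $\cL_\pm$ and the null case to $\cL_-$.
\end{proof}

It remains to construct the slices. The shear requires an indicator that takes exactly two values, and a number of bad slices that is exactly known.

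\begin{lemma}[Slices]\label{lem:design}
One can efficiently draw a matrix $Q\in\R^{F\times(N+N^2)}$, independent of $U$, such that with high probability $\|Q\|\le3d$ and
\[
Q\begin{pmatrix}u\\u\otimes u\end{pmatrix}=1_B-\beta\one
\]
for some $B\subset[F]$ with $|B|=\beta F$.
\end{lemma}

\begin{proof}
Draw $d^2$ independent uniform orderings of $[N]$, and cut each into $N/d$ consecutive blocks of size $d$. These $F=Nd$ blocks are the slices. Within each ordering, pair the first block with the second, the third with the fourth, and so on. Write $b'$ for the partner of block $b$, and $h_b=|b\cap U|$.

\runin{The indicator} The probability that some pair of partners contains three points of $U$ is at most
\[
F\ell^3(2d/N)^3\le8d^4N^{-1/2}=o(1).
\]
Outside this event, $h_b+h_{b'}\le2$ for all $b$. Checking the six possible values of $(h_b,h_{b'})$ shows that
\[
\chi_b=h_b-\binom{h_b}{2}+\binom{h_{b'}}{2}\in\{0,1\}.
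\]
Moreover $\chi_b+\chi_{b'}=h_b+h_{b'}$, so $\sum_b\chi_b=d^2\ell=\beta F$. Let $B=\{b:\chi_b=1\}$.

\runin{The matrix} Let $A_1$ be the incidence matrix between blocks and points. Let $A_2$ be the incidence matrix between blocks and pairs $(i,j)$ with $i<j$, with zero columns for $i\ge j$. Let $W$ be the permutation matrix that exchanges partners, and let $\Pi=I_N-\one\one^T/N$. Then
\[
(A_1\Pi u)_b=h_b-\beta,\qquad (A_2(u\otimes u))_b=\binom{h_b}2 .
\]
So $Q=[\,A_1\Pi,\ (W-I)A_2\,]$ satisfies the required identity.

\runin{The norm} We have $\Pi A_1^TA_1\Pi=d\sum_{i=1}^{d^2}H_i$, where $H_i$ projects onto the vectors that sum to zero and are constant on the blocks of ordering $i$. By symmetry, $\E H_i=\frac{N/d-1}{N-1}\Pi$. Thus (F3) applies with $d/2\le\bar\mu\le d$, and gives $\|A_1\Pi\|^2\le2d^2$ with high probability.

The probability that some two points share a block in three orderings is at most $N^2(d^2\cdot d/N)^3=d^9/N=o(1)$. Outside this event, the columns of $A_2$ have sums at most $2$, and its rows have sums $\binom d2$. Hence $\|A_2\|^2\le d^2$. Altogether, $\|Q\|^2\le2d^2+4d^2\le9d^2$.
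\end{proof}

\appendices
\section{From a Bipartite Clique to Gaussian Tensors}

The first two steps of the next proof are the rejection kernel and the Gaussian cloning of \cite{MW15,BBH18}.

\begin{lemma}\label{lem:tensor}
Assume {\bf BPC}. Fix an integer $L\ge2$ and $\delta\in(0,1/4)$. Let $u$ indicate a uniform subset of $[N]$ of size $\ell=\lfloor N^{1/2-\delta}\rfloor$, and let $G_j\in(\R^N)^{\otimes j}$ be independent standard tensors. Then
\[
\big(N^{-2\delta}u^{\otimes j}+G_j\big)_{j=2}^L\;\approx\;(G_j)_{j=2}^L .
\]
\end{lemma}

\begin{proof}
Take an instance of {\bf BPC} with $M=N^{3L}$. Condition on the indicators $u,u'$ of the planted rows and columns. The null case is covered by setting $u=0$.

\runin{Gaussian entries} Let $\phi$ be the $\cN(0,1)$ density. Let $f$ be the density of $\cN(1/\log N,1)$ conditioned on $|x|\le\frac12\log N$. For large $N$ we have $f\le(1+o(1))e^{1/2}\phi\le2\phi$. Replace each entry $+1$ by a draw from $f$, and each entry $-1$ by a draw from $2\phi-f$. A uniform entry becomes exactly $\cN(0,1)$. A planted entry is within total variation $2e^{-(\log N)^2/9}$ of $\cN(1/\log N,1)$. Up to total variation $o(1)$, we thus have the matrix $uu'^T/\log N$ plus standard noise.

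\runin{Copies} Apply $\Fill_Q$ to each entry, with $Q=\one/L\in\R^{L^2\times1}$. This gives $L^2$ independent matrices, each equal to $\mu_1uu'^T$ plus standard noise, where $\mu_1=1/(L\log N)$. For each $j$ we use $j$ fresh copies $Y_1,\dots,Y_j$, so the outputs for different $j$ are independent given $u,u'$.

\runin{Products} Let $H\in\R^{N^{j-1}\times M}$ have as its $i$-th column the tensor product of the $i$-th columns of $Y_1,\dots,Y_{j-1}$. The columns of $H$ are independent, and its entries have fourth moments bounded in terms of $L$. Every unplanted column has identity second moment. So each entry of $HH^T/M-I$ has mean $O(\ell'/M)$ and variance $O(1/M)$. As $\ell'\le\sqrt M$,
\[
\E\|HH^T/M-I\|_F^2=O(N^{2L}/M)=o(1).
\]
With high probability, $Q=H/\sqrt{2M}$ therefore has norm at most $1$. Apply $\Fill_Q$ to each row of $Y_j$. Given $H$, the output has standard noise and mean
\[
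\frac{\mu_1}{\sqrt{2M}}\,u\,(Hu')^T .
\]
The vector $Hu'$ is a sum of $\ell'$ independent columns, each with mean $(\mu_1u)^{\otimes(j-1)}$. Its expected squared distance from its mean is $O(\ell'N^{L-1})$. Hence the displayed matrix, viewed as a tensor, differs from
\[
\frac{\mu_1^j\,\ell'}{\sqrt{2M}}\;u^{\otimes j}
\]
by an error of expected squared norm $O(\ell\ell'N^{L-1}/M)=O(N^{-L/2})$. The total variation distance between two Gaussians with identity covariance is at most the distance between their means, so this error costs $o(1)$.

The coefficient $\mu_1^j\ell'/\sqrt{2M}$ is known, and it exceeds $N^{-2\delta}$ for large $N$. A last application of \eqref{eq:fill}, with $Q$ a scalar, lowers it to $N^{-2\delta}$.
\end{proof}

\end{document}
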